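# Which Nonlinear Diffusions Can Be Split Beyond Order Two?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting estimators for stochastic differential equations with additive noise compose an Ornstein–Uhlenbeck flow with a nonlinear deterministic flow. The Strang composition has weak order two, and no composition does better for all equations. We determine the individual elliptic equations for which some composition does better. This happens if and only if the drift is quadratic and its quadratic part conserves the energy defined by the noise covariance. An explicit scheme then has order six. When the covariance may be split as well, we obtain a second necessary and sufficient condition. It gives order four, with forward steps only, for every quadratic nonlinearity that preserves an energy and volume, under arbitrary elliptic additive noise. It excludes every nonlinear one-sided Lipschitz drift. Finally, for ergodic polynomial models, we find the sample size at which a splitting chain with step $h$ becomes distinguishable from the diffusion. It is at most $h^{-4}$ for every composition of the two flows outside the exceptional class, and at least $h^{-10}$ for our scheme inside it.

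## 1 Introduction

The transition density of a nonlinear stochastic differential equation (SDE)

$$dX_t=\mathbf F(X_t)\,dt+\Sigma\,dW_t,\qquad X_t\in\mathbb R^d,\tag{1}$$

is rarely known, so inference from $N$ observations with spacing $h$ usually relies on an approximating Markov chain. Pilipovic, Samson and Ditlevsen (2024) obtain such chains by composing an Ornstein–Uhlenbeck (OU) flow with the flow of the remaining nonlinear drift. They prove that the Lie–Trotter (LT) and Strang (S) estimators are efficient when $Nh^2\to0$ and the drift is one-sided Lipschitz. Their simulations use the stochastic Lorenz system, which violates the latter assumption. They attribute the advantage of S to its more accurate one-step predictions. Jensen, Cornelius and Ditlevsen (2026) study how the error of these predictions depends on the linear part.

Longer compositions of the same flows appear to offer no higher order. A general splitting method of order three needs a backward step of each flow (Sheng, 1989; Suzuki, 1991; Goldman and Kaper, 1996), and a diffusion cannot be run backward. Alamo and Sanz-Serna (2019) prove the corresponding barrier for the weak order of SDE splittings.

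These barriers concern methods that must work for every equation. For a given pair of vector fields, Beauchard, Busnot Laurent and Marbach (2024, Theorem 1.15) show that order three forces two double commutators to be linearly dependent. They list sharp conditions for a given pair as an open problem. A double commutator that vanishes or can be computed permits order four with forward steps (Chin, 1997; Forbert and Chin, 2001), but in general not order five (Chin, 2005; Auzinger, Hofstätter and Koch, 2019).

We ask which equations (1) with nondegenerate noise escape the barrier. The answer has the algebraic form of the forced dissipative systems of Lorenz (1963): an affine field plus an energy-conserving quadratic one. Table 1 gives an overview.

| Drift (not affine) | Scheme | Weak order | Index $\nu$ |
|---|---|---|---|
| Any | LT | 1 | 2 |
| Not of Lorenz type | S | 2 | 3 |
| Not of Lorenz type | Best drift splitting | 2 | 4 |
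| Lorenz type | S | 2 | 4 |
| Lorenz type | Two Gaussian steps, (4) | $\ge4$ | $\ge7$ |
| Lorenz type | Five Gaussian steps, (5) | $\ge6$ | $\ge10$ |
| Hydrodynamic type, any covariance | Suitable noise splitting | $\ge4$ | $\ge6$ |

*Table 1. The terms are defined in Section 2. Under (H1)–(H2), the chain and the diffusion are asymptotically indistinguishable if $Nh^\nu\to0$, and perfectly distinguishable if $Nh^\nu\to\infty$.*

There are three main contributions.

1. We classify the smooth drifts for which some composition of the two flows has order above two, allowing any linear part and any number of stages.
2. We show that distributing the noise components differently over the stages enlarges this class, and we characterize the larger class.
3. We prove a sharp total variation threshold for each splitting chain.

Section 2 defines the schemes, and Section 3 states the results on their order. Section 4 collects auxiliary facts, and Section 5 gives the statistical consequences. The proofs are in the Supplementary Material.

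***Notation.*** Vector fields are bold. We write $D\mathbf F$ and $D^2\mathbf F$ for the first two derivatives, and $\Gamma=\Sigma\Sigma^\top$. For a symmetric matrix $S$, let $\Delta_S=\frac12\sum_{i,j}S_{ij}\partial_{ij}$. The order of a differential operator $R$ is $\operatorname{ord}R$, and $(\operatorname{ad}R)R'=[R,R']=RR'-R'R$. Constants $c,C>0$ may change between lines.

## 2 Problem setup

Fix a matrix $A$ and a vector $b$, and write $\mathbf F(x)=A(x-b)+\mathbf N(x)$. The generator of (1) is $L=L_1+L_2=\Delta_\Gamma+V$, where

$$L_1=A(x-b)\cdot\nabla+\Delta_\Gamma,\qquad L_2=\mathbf N\cdot\nabla,\qquad V=\mathbf F\cdot\nabla .$$

### 2.1 Assumptions

We assume (H1) throughout. Assumption (H2) is needed only for Theorem 5.1.

- **(H1)** $\mathbf F\in C^\infty(\mathbb R^d;\mathbb R^d)$ and $\Gamma$ is positive definite.
- **(H2)** $\mathbf F$ is polynomial. The solution does not explode, has an invariant probability $\pi$, and satisfies $\sup_t\mathbb E|X_t|^k<\infty$ for all $k$.

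**Definition 2.1.** A drift is *quadratic* if it is the sum of an affine field and $\mathbf B(x,x)$, with $\mathbf B$ symmetric and bilinear. It is of *Lorenz type* if, in addition,

$$x^\top\Gamma^{-1}\mathbf B(x,x)\equiv0 .$$

A quadratic drift is of *hydrodynamic type* (after Obukhov, 1969) if $\mathbf B(x,x)$ is divergence free and $x^\top G\,\mathbf B(x,x)\equiv0$ for some positive definite $G$.

The hydrodynamic condition does not involve the noise. It covers the Lorenz-63 and Lorenz-96 models and Galerkin truncations of the periodic Navier–Stokes equations. These are of Lorenz type when the noise is isotropic for the energy.

### 2.2 Moments

A *stage* is the time-$h$ transition with generator $\mathcal L=\mathbf G\cdot\nabla+\Delta_S$, where $\mathbf G$ is smooth and $S\ge0$. Exploding paths go to a cemetery, where test functions vanish.

Let $Q_h$ be the transition operator of $k$ successive independent stages. For $g\in C_c^\infty$, we have the asymptotic expansion

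$$Q_hg(x)\sim e^{h\mathcal L_1}\cdots e^{h\mathcal L_k}g(x),\tag{2}$$

where the right side is a formal series in $h$. The expansion is uniform for $x$ in compact sets and $g$ in bounded subsets of $C_c^\infty$. For compactly supported fields, it follows by iterating Dynkin's formula. The general case follows by a cutoff, because the probability of moving a unit distance is smaller than any power of $h$.

We identify $Q_h$ with this series and the exact transition operator $P_h$ with $e^{hL}$. The *valuation* of a series of differential operators is

$$\operatorname{val}\Big(\sum_kh^kR_k\Big)=\inf_{k:\,R_k\ne0}\,(2k-\operatorname{ord}R_k).\tag{3}$$

It counts powers of $\sqrt h$ on the scale of one increment.

**Definition 2.2.** A scheme has *(one-step weak) order* $q$ if $Q_h-P_h=O(h^{q+1})$. Its *index* is $\nu=\operatorname{val}(Q_h-P_h)$.

### 2.3 Splitting schemes

Let $a_0,\dots,a_m$ be real numbers with sum one. The *nodes* are $\tau_j=a_0+\dots+a_{j-1}$. All coefficients may depend on the equation, but not on $h$ or on the state.

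**Definition 2.3.** A *drift splitting* has weights $w_j>0$ with sum one, and

$$Q_h=e^{a_0hL_2}e^{w_1hL_1}e^{a_1hL_2}\cdots e^{w_mhL_1}e^{a_mhL_2}.$$

It is *forward* if all $a_j\ge0$. A *noise splitting* has $a_j\ge0$, matrices $\Gamma_j\ge0$ with sum $\Gamma$, and

$$Q_h=e^{a_0hV}e^{h\Delta_{\Gamma_1}}e^{a_1hV}\cdots e^{h\Delta_{\Gamma_m}}e^{a_mhV}.$$

LT and S are the drift splittings with $m=1$ and, respectively, $\tau_1=1$ and $\tau_1=1/2$. A noise splitting follows the flow of $\mathbf F$ and adds an independent $\mathcal N(0,h\Gamma_j)$ vector at time $\tau_jh$.

We use two drift splittings with $A=0$. The first is

$$\tau=\Big(\tfrac12-\tfrac{\sqrt3}6,\ \tfrac12+\tfrac{\sqrt3}6\Big),\qquad w=\Big(\tfrac12,\tfrac12\Big).\tag{4}$$

With $\varrho=\sqrt{15}/10$ and $\theta=7/9-\sqrt{15}/5\approx0.00318$, the second is

$$\tau=\Big(\tfrac12,\ \tfrac12-\varrho,\ \tfrac12,\ \tfrac12+\varrho,\ \tfrac12\Big),\qquad w=\Big(\theta,\ \tfrac5{18},\ \tfrac49-2\theta,\ \tfrac5{18},\ \theta\Big).\tag{5}$$

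Scheme (5) runs the deterministic flow backward twice, but all its variances are positive.

### 2.4 An example: the stochastic Lorenz system

Let $\mathbf F=(p(y-x),\ rx-y-xz,\ xy-cz)$ and $\Gamma=\operatorname{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2)$. The cubic form in Definition 2.1 is $xyz(\sigma_3^{-2}-\sigma_2^{-2})$, so the drift is of Lorenz type exactly when $\sigma_2^2=\sigma_3^2$. For positive parameters and a fixed starting point, the Lyapunov function $x^2+y^2+(z-p-r)^2$ gives (H2).

Pilipovic et al. use the variances $(1,2,1.5)$. By Theorem 3.1 below, no drift splitting of their model has order three. However, the following noise splitting has order four for all parameter values. Take four quarter-steps of the Lorenz flow, and divide the variances among the five nodes in the proportions

$$x:\ \tfrac1{12}(2,0,8,0,2),\qquad y\text{ and }z:\ \tfrac1{12}(1,4,2,4,1).\tag{6}$$

## 3 Order of one-step predictions

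### 3.1 Splitting the drift

**Theorem 3.1 (Classification).** *The following are equivalent.*

1. *For some $(A,b)$, some drift splitting has order three.*
2. *The drift is of Lorenz type.*
3. *Scheme (4) has order four and scheme (5) has order six.*

The orders in (3) usually cannot be raised. A linear change of variables reduces the question to $\Gamma=I$.

**Proposition 3.2.** *Let $\Gamma=I$ and $d\ge2$. Among the $\mathbf B$ with $x\cdot\mathbf B(x,x)\equiv0$, there is a nonempty Zariski-open set with the following property. Whatever the affine part of $\mathbf F$ and the choice of $(A,b)$, no drift splitting has order seven, and no forward one has order five. The set contains every nonzero $\mathbf B$ when $d=2$, and the Lorenz-96 nonlinearity when $d\ge4$ is even.*

Thus, for every non-affine planar drift, the best order of a drift splitting is exactly two or exactly six.

**Remark.** Some restriction on $\mathbf B$ is needed. For $\mathbf F=(0,-xz,xy)$ and $\Gamma=I$, scheme (4) is exact. Indeed, given the first coordinate, the other two are Gaussian with covariance $hI$, centered at their initial value rotated through the angle $\int_0^hX_t\,dt$. The joint law of $X_h$ and this angle depends only on $\sum_j w_j\tau_j^k$ for $k\le2$.

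### 3.2 Splitting the noise

For symmetric matrices $S,S'$, put $M_S=[\Delta_S,V]$ and $T_{S,S'}=[\Delta_S,M_{S'}]$. The operator $T_{S,S'}$ is symmetric and bilinear in $(S,S')$. By the product rule,

$$e^{-\xi\cdot x}\,T_{S,S}\,e^{\xi\cdot x}=(S\xi\cdot\nabla+\Delta_S)^2(\xi\cdot\mathbf F).\tag{7}$$

For a quadratic drift, this equals $2\,\xi\cdot\mathbf B(S\xi,S\xi)$. In estimation the linear coefficients are usually unknown, so we ask for a scheme that works regardless of them.

**Theorem 3.3.** *The following are equivalent.*

1. *A single noise splitting has order three for all the drifts $\mathbf F(x)+\lambda x$, $\lambda\in\mathbb R$.*
2. *A single noise splitting has order four for all drifts that differ from $\mathbf F$ by an affine field.*
3. *There are symmetric matrices $S_1,\dots,S_k$ whose span contains $\Gamma$ and such that $\sum_lT_{S_l,S_l}=0$.*

**Corollary 3.4.** *The conditions of Theorem 3.3*

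- *(a) hold for every drift of hydrodynamic type and every $\Gamma$;*
- *(b) hold if $\Gamma$ is diagonal and $\mathbf F$ is affine in each coordinate separately;*
- *(c) fail, for every $\Gamma$, if $\mathbf F$ is one-sided Lipschitz and not affine.*

*Moreover, (6) has order four for the Lorenz system.*

Lorenz type is the case $k=1$, $S_1=\Gamma$ of condition (3). Hence the nonlinear exceptions in both theorems lie outside the one-sided Lipschitz class.

For energy-conserving drifts, the one-step order is also the global weak order.

**Proposition 3.5.** *Let $\mathbf F$ be of Lorenz or hydrodynamic type. Consider a noise splitting, or a drift splitting with $A=0$, of order $q$. If $g$ is smooth and all its derivatives have polynomial growth, then $Q_{T/N}^Ng(x)-P_Tg(x)=O(N^{-q})$ for fixed $T$ and $x$.*

## 4 Auxiliary properties

The classification rests on two rigidity lemmas. Let $H=|\xi|^2/2$ and

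$$\{f,g\}=\nabla_\xi f\cdot\nabla_xg-\nabla_xf\cdot\nabla_\xi g.$$

The commutator of operators of orders $r$ and $r'$ has order at most $r+r'-1$. Its symbol in that order is the bracket of their principal symbols.

**Lemma 4.1.** *If $G$ is positive definite and $\xi\cdot D^2\mathbf F(x)(\xi,G\xi)=0$ for all $x$ and $\xi$, then $\mathbf F$ is quadratic.*

**Lemma 4.2.** *Let $\mathbf N$ be smooth on all of $\mathbb R^d$, and let $f=\xi\cdot\mathbf N(x)$. If $\{f,\{f,H\}\}\equiv0$, then $\mathbf N$ is affine.*

We compare schemes through the Magnus (1954) expansion. If $Y'=YZ(t)$ and $Y(0)=1$, then

$$\operatorname{Mag}(Z):=\log Y(1)=\int_0^1Z(t)\,dt+\frac12\iint_{s<t}[Z(s),Z(t)]\,ds\,dt+\cdots.$$

The omitted terms are integrals of nested commutators of three or more values of $Z$.

For a drift splitting, set $s_0=0$ and $s_j=w_1+\dots+w_j$, and let $\tau(t)=\tau_j$ on $(s_{j-1},s_j)$. Put $K_k=(\operatorname{ad}L_2)^kL_1$ and $K(t)=\sum_kt^kK_k/k!$. For a noise splitting, put $\Gamma(t)=\sum_{\tau_j\le t}\Gamma_j$. Moving all factors of one kind to the right gives

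$$Q_h=\exp\operatorname{Mag}\big(hK(h\tau(t))\big)\,e^{hL_2},\tag{8}$$

$$Q_h=\prod_{j=0}^m\exp\big(a_jh\,e^{s_jh\operatorname{ad}L_1}L_2\big)\,e^{hL_1}\tag{9}$$

for drift splittings, and

$$Q_h=\exp\operatorname{Mag}\big(h\,e^{h\operatorname{ad}\Delta_{\Gamma(t)}}V\big)\,e^{h\Delta_\Gamma}\tag{10}$$

for noise splittings. The same formulas give $P_h$ if we take $\tau(t)=t$ in (8), replace the product in (9) by $\exp\operatorname{Mag}(he^{th\operatorname{ad}L_1}L_2)$, or take $\Gamma(t)=t\Gamma$ in (10).

In each case, $Q_h-P_h=(e^{\tilde\Omega}-e^{\Omega})e^{hL'}$ for an operator $L'$ of order at most two. All three exponents have nonnegative valuation, and valuation is superadditive on products. Therefore $Q_h-P_h$ and $\tilde\Omega-\Omega$ have the same first nonzero coefficient, and

$$\nu\ge\operatorname{val}(\tilde\Omega-\Omega).\tag{11}$$

**Lemma 4.3.** *Suppose that $\mathbf F$ is not affine. For a drift splitting, let $v(t)=\tau(t)-t$ and*

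$$\gamma=\int_0^1v\,dt,\qquad\alpha=\int_0^1(2t-1)v\,dt,\qquad\beta=\int_0^1(v^2+2tv)\,dt.$$

*Then, in (8),*

$$\tilde\Omega-\Omega=h^2\gamma K_1+\frac{h^3}2\big(\alpha[K_0,K_1]+\beta K_2\big)+O(h^4),\tag{12}$$

*and the remainder has valuation at least four. Moreover:*

- *(a) If $\gamma=0$, then $\beta>\alpha$.*
- *(b) $K_1$ and $K_2$ have order exactly two.*
- *(c) $[K_0,K_1]$ has order three if and only if $\mathbf F$ is not of Lorenz type.*
- *(d) If $\mathbf F$ is of Lorenz type and $\beta\ne0$, the coefficient of $h^3$ has order exactly two.*

Part (a) is the classical positivity behind the order barrier. Parts (b)–(d) turn it into a statement about an individual diffusion.

## 5 Asymptotics

Let $\mathbb P_N$ be the law of $(X_0,X_h,\dots,X_{Nh})$. Let $\mathbb Q_N$ be the law of a splitting chain with the same initial distribution.

**Theorem 5.1.** *Assume (H2), and consider a drift or noise splitting of index $\nu<\infty$. As $h\to0$ and $Nh\to\infty$,*

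$$\sup_E|\mathbb P_N(E)-\mathbb Q_N(E)|\longrightarrow\begin{cases}0&\text{if }Nh^\nu\to0,\\1&\text{if }Nh^\nu\to\infty.\end{cases}$$

**Proposition 5.2.** *Suppose that $\mathbf F$ is not affine.*

1. *For every $(A,b)$, LT has index two. The index of S is four if $\mathbf F$ is of Lorenz type, and three otherwise.*
2. *If $\mathbf F$ is not of Lorenz type, every drift splitting has index at most four. Equality holds for $\tau=(1/6,5/6)$, $w=(1/2,1/2)$.*
3. *If $\mathbf F$ is of Lorenz type, (4) has index at least seven and (5) has index at least ten.*
4. *If $\mathbf F$ is quadratic, every noise splitting of order four has index at least six.*

Below the threshold, any limit law, test level or coverage probability established under the chain also holds under the diffusion. The theorem concerns the whole law of the sample. Particular estimators can remain valid under weaker conditions, as in Kessler (1997). For the Euler scheme, Genon-Catalot and Larédo (2014) prove a related asymptotic equivalence of scalar experiments under $Nh^2\to0$.

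## 6 Conclusion

The order of the Strang scheme cannot be improved by composing its two flows, except when the drift is of Lorenz type. Splitting the covariance extends the exception to all drifts of hydrodynamic type. The gain is statistical as well as numerical, since the new chains remain faithful to the diffusion over much longer samples.

The results have limitations. With several Gaussian stages, the transition density is an integral over intermediate states, so the new schemes suit data augmentation and simulation-based inference. We have not compared their cost or finite-sample accuracy numerically. Replacing the exact flow by an ODE solver of order $q$ preserves one-step order $q$, but Proposition 3.5 and Theorem 5.1 are proved for exact flows. The negative results do not cover state-dependent splittings, or dependent stages such as those of Foster, dos Reis and Strange (2024). Finally, Proposition 3.2 does not cover Lorenz-63, so we leave open whether six is its best order when $\sigma_2^2=\sigma_3^2$.

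## Supplementary Material

### S1 Proofs of the auxiliary properties

**Proof of Lemma 4.1.** Rotate so that $G=\operatorname{diag}(g_1,\dots,g_d)$. Polarization in $\xi$ gives

$$(g_i+g_j)\partial_{ij}F_k+(g_j+g_k)\partial_{jk}F_i+(g_k+g_i)\partial_{ki}F_j=0.$$

Fix indices $i_1,\dots,i_4$, not necessarily distinct. Let $u_a$ be the third derivative of $F_{i_a}$ in the other three directions. For each $a$, write the identity for the other three indices and differentiate it in direction $i_a$. This gives $\sum_{b\ne a}m_{ab}u_b=0$, where $m_{ab}=g_{i_c}+g_{i_e}$ and $\{a,b,c,e\}=\{1,2,3,4\}$.

Put $p=m_{12}m_{34}$, $q=m_{13}m_{24}$ and $r=m_{14}m_{23}$. The determinant of this system is

$$p(p-q-r)+q(q-p-r)+r(r-p-q).$$

It is negative, because $p+q-r=2(g_{i_1}g_{i_4}+g_{i_2}g_{i_3})>0$, and likewise for the other two combinations. Hence all third derivatives of $\mathbf F$ vanish. ∎

**Proof of Lemma 4.2.** Fix $x$. Let $x(t)$ be the maximal integral curve of $\mathbf N$ through $x$, and let $J(t)$ be the Jacobian of the flow at $x$. The operator $\{f,\cdot\}$ differentiates along the curves $(x(t),J(t)^{-\top}\xi)$. So $|J(t)^{-\top}\xi|^2$ is affine in $t$, which means

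$$(J(t)^\top J(t))^{-1}=I-tS,\qquad S=D\mathbf N(x)+D\mathbf N(x)^\top .$$

Suppose that $S\ne0$. After replacing $\mathbf N$ by $-\mathbf N$ if necessary, its largest eigenvalue $\lambda$ is positive. Since $\dot x(t)=J(t)\mathbf N(x)$, we have

$$|\dot x(t)|\le|\mathbf N(x)|(1-\lambda t)^{-1/2}$$

for $0\le t<1/\lambda$, as long as the curve exists. This bound is integrable, so the curve stays bounded and exists beyond $t=1/\lambda$. Then $I-S/\lambda$ is invertible, a contradiction.

Thus $D\mathbf N$ is everywhere antisymmetric. The array $\partial_{ij}N_k$ is then symmetric in $(i,j)$ and antisymmetric in $(j,k)$, so it vanishes. ∎

**Proof of Lemma 4.3.** Formula (12) comes from the first two Magnus terms and the identity $\iint_{s<t}(v(t)-v(s))\,ds\,dt=\alpha$. For $k\ge2$, the coefficient of $h^k$ is a combination of brackets of $k$ factors, at least one of which is $L_2$. It has order at most $k$, so this term has valuation at least $k$.

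Part (a) follows from $\beta-\alpha=\gamma+\int v^2$, since a step function cannot equal $t$.

For the rest, change coordinates so that $\Gamma=I$, and let $f=\xi\cdot\mathbf N$. The second-order symbols of $K_1$ and $K_2$ are $\{f,H\}$ and $\{f,\{f,H\}\}$, so Lemma 4.2 gives (b). The third-order symbol of $[K_0,K_1]$ is $-\xi\cdot D^2\mathbf F(\xi,\xi)$, so Lemma 4.1 gives (c).

For (d), assign degree one to each $x_i$ and degree two to each $\partial_i$. A commutator of polynomial operators of degrees $k$ and $k'$ has degree at most $k+k'-3$. Its part of that degree is the Poisson bracket of their leading parts. Both $L_1$ and $L_2$ have degree four, with leading parts

$$H\qquad\text{and}\qquad\mathsf n=\xi\cdot\mathbf B(x,x).\tag{S1}$$

Since $\{H,\{\mathsf n,H\}\}=0$, the part of degree six of $\alpha[K_0,K_1]+\beta K_2$ is $\beta\{\mathsf n,\{\mathsf n,H\}\}$. This is quadratic in $\xi$, and it is nonzero by Lemma 4.2. With (c), this proves (d). ∎

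### S2 Proof of the classification

**Proof of Theorem 3.1.** Clearly (3) implies (1).

*(1) implies (2).* Affine drifts are of Lorenz type, so suppose that $\mathbf F$ is not affine. Order three and Lemma 4.3(b) give $\gamma=0$ and $\alpha[K_0,K_1]+\beta K_2=0$. If $\alpha=0$, then $\beta>0$ and $K_2=0$, contrary to (b). Hence $[K_0,K_1]$ is a multiple of $K_2$, and (c) shows that $\mathbf F$ is of Lorenz type.

*(2) implies (3).* With $A=0$, formula (7) gives $[K_0,K_1]=-T_{\Gamma,\Gamma}=0$. Applying $\operatorname{ad}V$ repeatedly yields

$$[K_0,K_2]=0,\qquad[K_0,K_3]=-[K_1,K_2],\qquad[K_0,K_4]=-2[K_1,K_3].$$

Therefore, up to terms of degree at least five in $(s,t)$,

$$[K(s),K(t)]=-\frac{(t-s)^3}6[K_1,K_2]-\frac{(t-s)^3(t+s)}{12}[K_1,K_3].$$

The Jacobi identity gives $[K_0,[K_1,K_2]]=0$. So $[K(r),[K(s),K(t)]]$ has no terms of degree below four, and all Magnus terms after the second are $O(h^7)$. Thus

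$$\tilde\Omega=\sum_{k=0}^5\frac{h^{k+1}}{k!}K_k\int_0^1\tau^k\,dt-\frac{h^5}{12}I_0[K_1,K_2]-\frac{h^6}{24}I_1[K_1,K_3]+O(h^7),$$

where

$$I_k=\iint_{s<t}(\tau(t)-\tau(s))^3(\tau(t)+\tau(s))^k\,ds\,dt.$$

The same formula with $\tau(t)=t$ gives $\Omega$, and in that case $I_0=I_1=1/20$.

The nodes and weights in (4) integrate cubics exactly, which gives order four. Those in (5), after merging equal nodes, form the three-point Gauss rule, which integrates quintics exactly. They also satisfy $\tau(1-t)=1-\tau(t)$, so $I_1=I_0$. In $I_0$, the contributions of the first and last nodes vanish, leaving

$$I_0=\varrho^3\Big(8\big(\tfrac5{18}\big)^2+2\cdot\tfrac5{18}\big(\tfrac49-2\theta\big)\Big)=\frac{\sqrt{15}}{120}\Big(\frac{14}9-2\theta\Big)=\frac1{20}.$$

Hence (5) has order six. ∎

### S3 Proofs for the noise splittings

**Proof of Theorem 3.3.** Put $E(t)=\Gamma(t)-t\Gamma$ and $E_k=\int_0^1t^kE(t)\,dt$. Expanding (10) gives

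$$\tilde\Omega-\Omega=h^2M_{E_0}+\frac{h^3}2\Big(\int_0^1T_{E(t),E(t)}\,dt+2T_{\Gamma,E_1}+[V,M_{2E_1-E_0}]\Big)+O(h^4).\tag{S2}$$

Clearly (2) implies (1).

*(1) implies (3).* Adding $\lambda x$ to the drift adds $2\lambda\Delta_S$ to $M_S$ and leaves $T$ unchanged. The $h^2$ term of (S2) therefore forces $E_0=0$. The coefficient of $\lambda^2$ in the large parentheses is then $-8\Delta_{E_1}$, so $E_1=0$. It follows that $\int T_{E,E}\,dt=0$.

Write the positive semidefinite tensor $\int E\otimes E\,dt$ as $\sum_lS_l\otimes S_l$. The span of the $S_l$ contains $E(t)$ for almost every $t$. Since $E'=-\Gamma$ between nodes, it contains $\Gamma$.

*(3) implies (2).* Let $\mathcal V$ be the span of the $S_l$. Call a noise splitting *admissible* if $E$ takes values in $\mathcal V$ and $E_0=E_1=0$. Let $\mathcal C$ be the set of positive multiples of the tensors $\int E\otimes E\,dt$ of admissible schemes.

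Running admissible schemes successively, for fractions $t_i$ of the step, gives an admissible scheme. Its tensor is the sum of their tensors with weights $t_i^3$. Hence $\mathcal C$ is a convex cone.

We claim that the closure of $\mathcal C$ contains $S\otimes S$ for every $S\in\mathcal V$. Let $c_n$ be the distribution function of the composite Simpson rule with $n$ equal panels. Let $\phi_n$ be the step function of panel averages of $\cos2\pi t-\cos4\pi t$, extended by zero outside $[0,1)$. Set

$$\Gamma(t)=c_n(t)\Gamma+\delta\phi_n(t)S.$$

The jumps of $\phi_n$, including those at $0$ and $1$, are at most $6\pi/n$ in size. They occur at points where $c_n$ jumps by at least $1/(6n)$. So all jumps of $\Gamma(t)$ are positive semidefinite for some $\delta>0$ independent of $n$.

The function $c_n(t)-t$ is orthogonal to affine functions, because the rule integrates quadratics exactly. The same holds for $\phi_n$, which has mean zero and is symmetric about $1/2$. The scheme is thus admissible, and its tensor tends to $\delta^2S\otimes S$ as $n\to\infty$. This proves the claim.

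A convex set in finite dimension has the same interior as its closure. So $\mathcal C$ contains every positive definite tensor on $\mathcal V$, and in particular $\sum_lS_l\otimes S_l$. By (S2), a corresponding scheme has order three. Adding an affine field to $\mathbf F$ does not change $T$, so it does not change this conclusion.

Finally, run this scheme for half a step and its mirror image for the other half. The result is admissible, and its tensor is one quarter of the original one, so it also has order three. It is palindromic, so $Q_{-h}Q_h=1$ and $\log Q_h$ is odd in $h$. Its order is therefore four. ∎

**Proof of Corollary 3.4.** (a) Choose coordinates in which $x\cdot\mathbf B(x,x)\equiv0$, with standard basis $e_i$. Let $(S_l)$ be an orthonormal basis of all symmetric matrices. Then $\sum_lS_l\xi\xi^\top S_l=\frac12(|\xi|^2I+\xi\xi^\top)$, so

$$2\sum_l\xi\cdot\mathbf B(S_l\xi,S_l\xi)=|\xi|^2\sum_i\xi\cdot\mathbf B(e_i,e_i)+\xi\cdot\mathbf B(\xi,\xi).$$

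The last term is zero. Polarizing the energy identity gives $\xi\cdot\mathbf B(e_i,e_i)=-2e_i\cdot\mathbf B(e_i,\xi)$. The sum over $i$ is therefore minus the divergence of $\mathbf B(x,x)$ at $\xi$, which is also zero.

(b) Take $S_l=e_le_l^\top$ in (7).

(c) Suppose that condition (3) holds and that $\mathbf F$ is one-sided Lipschitz. The part of (7) that is cubic in $\xi$ gives $\sum_l(S_l\xi\cdot\nabla)^2(\xi\cdot\mathbf F)=0$. For fixed $\xi$, the derivative $\phi(x)=\xi^\top D\mathbf F(x)\xi$ solves the same equation and is bounded above.

This equation has constant coefficients and is elliptic on each translate of $\operatorname{span}\{S_l\xi\}$. By Liouville's theorem, $\phi$ is constant on each translate. The span contains $\Gamma\xi$, so $\xi\cdot D^2\mathbf F(\xi,\Gamma\xi)=0$, and $\mathbf F$ is quadratic by Lemma 4.1.

Now $\phi$ is affine and bounded above, hence constant. So $D\mathbf F+D\mathbf F^\top$ is constant, and the last step in the proof of Lemma 4.2 shows that $\mathbf F$ is affine.

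For (6), we have $E=\eta_1S_1+\eta_2S_2$ with scalar functions $\eta_1,\eta_2$, where $S_1=\operatorname{diag}(\sigma_1^2,0,0)$ and $S_2=\Gamma-S_1$. The drift is affine in $x$ and jointly affine in $(y,z)$, so $T_{S_1,S_1}=T_{S_2,S_2}=0$. Both rules integrate quadratics exactly, so $E_0=E_1=0$. On each half of $[0,1]$, the function $\eta_1$ is affine and $\eta_2$ is orthogonal to affine functions. Hence $\int\eta_1\eta_2=0$, and (S2) gives order three. The scheme is palindromic, so its order is four. ∎

### S4 Proof of the upper bounds on the order

**Proof of Proposition 3.2.** Let $\mathsf n$ be as in (S1), and put $\mathsf m=\{H,\mathsf n\}$. Consider the free Lie algebra on letters $\mathsf e_1,\mathsf e_2$ of weights one and two. Call $\mathbf B$ *nondegenerate* if the homomorphism $\mathsf e_1\mapsto\mathsf n$, $\mathsf e_2\mapsto\mathsf m$ is injective in each weight up to seven. This is a Zariski-open condition.

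*Step 1: examples.* A bracket of bidegree $(i,j)$ in $(\mathsf n,\mathsf m)$ has bidegree $(i+1,j+1)$ in $(x,\xi)$, so the bidegrees can be checked separately. Up to weight seven, the free Lie algebra has dimension two in bidegree $(3,2)$. It has dimension one in bidegrees $(1,0)$, $(1,2)$, $(1,3)$, $(2,2)$ and $(k,1)$ for $0\le k\le5$, and no other components.

In the plane, every nonzero energy-conserving quadratic field is a multiple of $(-y^2,xy)$ after a rotation. Write $(\xi,\eta)$ for the dual coordinates and $\ell=x\eta-y\xi$. Then $\mathsf n=y\ell$, $\mathsf m=\eta\ell$ and $\{\mathsf m,\mathsf n\}=2\ell^2$. The two derivations act by

$$\{\mathsf n,\cdot\}:\ (x,y,\ell)\mapsto(-y^2,\ xy,\ -x\ell),$$

$$\{\mathsf m,\cdot\}:\ (x,y,\xi,\eta,\ell)\mapsto(-y\eta,\ \ell+x\eta,\ -\eta^2,\ \xi\eta,\ -\xi\ell).$$

Hence $(\operatorname{ad}\mathsf n)^k\ell^2=(-2x)^k\ell^2$ on $\{y=0\}$, and $(\operatorname{ad}\mathsf m)^k\ell^2=(-2\xi)^k\ell^2$ on $\{\eta=0\}$. These are nonzero, and so is $\{\mathsf m,\{\mathsf n,\ell^2\}\}=2\ell^2(y\eta+2x\xi)$. In bidegree $(3,2)$, the brackets

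$$\{\mathsf m,\{\mathsf n,\{\mathsf n,\ell^2\}\}\}=-8\xi(x^2+y^2)\ell^2,\qquad\{\ell^2,\{\mathsf n,\ell^2\}\}=4y\ell^3$$

are independent. So every nonzero planar $\mathbf B$ is nondegenerate. Extending one by zero gives an example in every dimension.

The Lorenz-96 field has components $(x_{i+1}-x_{i-2})x_{i-1}$ and commutes with the cyclic shift by two. For even $d$, its restriction to the fixed plane $(x,y,x,y,\dots)$ is the nonzero field $((y-x)y,(x-y)x)$. At a fixed point of the shift, the gradient of an invariant function is also fixed. Brackets of invariant functions therefore commute with restriction, and nondegeneracy follows from the planar case.

*Step 2: reduction to a polygon.* Let $\mathbf B$ be nondegenerate, and let a drift splitting have order $q\in\{5,7\}$. Lemma 4.3 gives in turn $\gamma=0$, $\beta=0$, $\alpha\ne0$ and $[K_0,K_1]=0$. With $M=[L_1,L_2]$, the product in (9) becomes

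$$\prod_j\exp\big(a_j(hL_2+s_jh^2M)\big),$$

a reduction also used by Auzinger et al. (2019).

This is the image, under $\mathsf e_1\mapsto hL_2$ and $\mathsf e_2\mapsto h^2M$, of the series of iterated integrals of the planar polygon with edges $a_j(1,s_j)$. In the same way, $P_h$ corresponds to the parabola $(t,t^2/2)$, $0\le t\le1$. The logarithms of both series are Lie series (Chen, 1957).

For the degree used in (S1), the leading parts of $L_2$ and $M$ are $\mathsf n$ and $\mathsf m$. By nondegeneracy, the two logarithms agree up to weight $q$. So do all iterated integrals of the two curves.

Along either curve $(x,y)$, started at the origin, define $u=y-x^2/2$ and the running integral $z=\int u\,dx$. Both vanish on the parabola. By the shuffle product, $\int u^2dx$ and $\int zu\,dy$ are combinations of iterated integrals of weights five and seven. The polygon therefore ends with $x=1$ and $u=z=0$, and satisfies

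$$\int u^2\,dx=0,\qquad\text{and also}\quad\int zu\,dy=0\ \text{ if }q=7.\tag{S3}$$

If all $a_j\ge0$, the first identity is impossible, since $u$ is a nonconstant polynomial on every edge of positive length.

*Step 3: order seven.* On edge $j$ we have $u\,dy=s_j\,dz$. Let $z_j$ be the value of $z$ at the start of that edge. Summation by parts gives

$$\int zu\,dy=-\frac12\sum_{j=1}^mw_jz_j^2.$$

Hence $z=0$ at every vertex, and $u$ has integral zero on every edge.

Discard the edges of length zero. On an edge of slope $s$, put $v=x-s$, so that $du=-v\,dv$. If $(u,v)$ are the values at one endpoint and $a$ is the signed increment of $x$ to the other, then $u-va/2-a^2/6=0$. As $a$ is real,

$$3v^2+8u\ge0\quad\text{at both endpoints of every edge.}\tag{S4}$$

The function

$$\Phi(u,v)=u^2v+\tfrac23uv^3+\tfrac2{15}v^5$$

satisfies $d\Phi=u^2dx$ along each edge. For fixed $u$, it is strictly increasing on the set of $v$ allowed by (S4). This is clear for $u\ge0$. For $u<0$, put $t=v^2/|u|\ge8/3$. Then $\partial_v\Phi=u^2(1-2t+\frac23t^2)>0$ on both half-lines, and $\Phi=u^2v(1-\frac23t+\frac2{15}t^2)$ has the sign of $v$.

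Now group the terms of $\int u^2dx$ by vertices. At an inner vertex the slope increases, so $v_{\rm in}>v_{\rm out}$. Its contribution $\Phi(u,v_{\rm in})-\Phi(u,v_{\rm out})$ is therefore positive. The two ends contribute $\frac2{15}s_{\rm first}^5\ge0$ and $\frac2{15}(1-s_{\rm last})^5\ge0$. If there is no inner vertex, these cannot both vanish. Thus $\int u^2dx>0$, contradicting (S3). ∎

### S5 Proof of weak convergence

**Proof of Proposition 3.5.** We follow Talay and Tubaro (1990). Use the norm conserved by $\mathbf B$, and let $\langle x\rangle=(1+|x|^2)^{1/2}$. This function has bounded first and second derivatives, and $|\mathbf F\cdot\nabla\langle x\rangle|\le\kappa\langle x\rangle$ for some $\kappa$. In particular, the flow of $\mathbf F$ exists for all real times. Itô's formula gives

$$P_t\,e^{\lambda\langle\cdot\rangle}\le e^{Ct}\exp(\lambda e^{\kappa t}\langle\cdot\rangle),$$

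with $C$ locally bounded in $\lambda,t\ge0$. The same estimate holds for each stage. So, up to time $T$ and uniformly in $h$, each such exponential moment of the diffusion or the chain is at most $Ce^{C\langle x\rangle}$.

By the variational equations, each derivative of $X_t$ in $x$ is bounded by $C\exp(C\int_0^t\langle X_s\rangle ds)$. Jensen's inequality then bounds each derivative of $P_tg$ by $Ce^{C\langle x\rangle}$, uniformly for $t\le T$. Applying Dynkin's formula stage by stage gives

$$|(Q_h-P_h)P_tg(x)|\le Ch^{q+1}e^{C\langle x\rangle}.$$

Insert this bound into $Q_h^N-P_{Nh}=\sum_{k=0}^{N-1}Q_h^k(Q_h-P_h)P_{(N-1-k)h}$. ∎

### S6 Proofs of the asymptotic results

**Proof of Theorem 5.1.** Put $\varepsilon=\sqrt h$. Let $\varphi$ be the $\mathcal N(0,\Gamma)$ density. Let $\chi\ge1$ bound the degrees of all the polynomial fields involved, and set $\rho=\varepsilon^{-1/(2\chi+2)}$. We take $h$ small.

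*Step 1: expansion of one transition.* We use a change of variables in the manner of Bhattacharya and Ghosh (1978). Write one transition from $x$, of either the diffusion or the chain, as $x+\varepsilon U$. Place its stages successively on $[0,1]$. Then $U=Z(1)$, where

$$Z(t)=Y(t)+\varepsilon\int_0^t\mathbf G(s,x+\varepsilon Z(s))\,ds.$$

Here $\mathbf G$ is polynomial in space and piecewise constant in time. The process $Y$ is continuous, centered and Gaussian, with independent increments, and $\zeta=Y(1)$ has density $\varphi$. Neither $\mathbf G$ nor the law of $Y$ depends on $h$.

Write $Y(t)=\operatorname{Cov}(Y(t))\Gamma^{-1}\zeta+\omega(t)$. The process $\omega$ is independent of $\zeta$, and $\omega(1)=0$. Given $\omega$ and $x$, we have $U=\Psi_\varepsilon(\zeta)$ for a deterministic map $\Psi_\varepsilon$.

Suppose that $|x|\le\rho$ and $\|\omega\|_\infty\le\rho$. Replace $\varepsilon$ by a complex number $e$ with $|e|\le c\rho^{-\chi-1}=c\sqrt\varepsilon$, and allow complex $|\zeta|\le3\rho$. For small $c$, Picard iteration shows that $\Psi_e(\zeta)$ is holomorphic and that $|\Psi_e(\zeta)-\zeta|\le1/\rho$. Cauchy's estimate gives $\|D\Psi_e-I\|\le\rho^{-2}$ on $|\zeta|\le2\rho$.

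By contraction, each real $u$ with $|u|\le\rho$ has a unique preimage $\zeta_e$ in that ball, and $|\zeta_e-u|\le1/\rho$. The ratio

$$r(e)=\frac{\varphi(\zeta_e)}{\varphi(u)\det D\Psi_e(\zeta_e)}$$

is holomorphic in $e$, is bounded by a constant, and satisfies $r(0)=1$. For every fixed $J$, its Taylor coefficients $r_k$ therefore obey

$$|\varepsilon^kr_k|\le C\varepsilon^{k/2}\quad(k<J),\qquad\Big|r(\varepsilon)-\sum_{k<J}\varepsilon^kr_k\Big|\le C\varepsilon^{J/2}.$$

Formal iteration and series inversion show that $r_k$ is a polynomial in $(u,x)$ that does not depend on $h$. Its coefficients grow at most polynomially in $\|\omega\|_\infty$. Let $p_k(u,x)=\mathbb E\,r_k$.

The event $\{\|\omega\|_\infty\le\rho,\ |\zeta|\le2\rho,\ |U|\le\rho\}$ has probability at least $1-Ce^{-c\rho^2}$. Given $\omega$, the law of $U$ restricted to this event has density $\varphi(u)r(\varepsilon)$. Hence, uniformly for $|x|\le\rho$, the law of $U$ is within $C\varepsilon^{J/2}$ in total variation of the measure with density

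$$f_J(u)=\mathbf 1_{|u|\le\rho}\,\varphi(u)\sum_{k<J}\varepsilon^kp_k(u,x).\tag{S5}$$

Moreover, $f_J\ge\varphi/2$ on $|u|\le\rho$. We keep $p_k,f_J$ for the diffusion and write $\tilde p_k,\tilde f_J$ for the chain.

*Step 2: matching the coefficients.* Fix $\vartheta\in C_c^\infty$ equal to one near zero. For a monomial $g$ of degree $n$, put $g_x(y)=\vartheta(y-x)g(y-x)$. Write $Q_h-P_h=\sum_kh^kR_k$.

We have $R_kg_x(x)=0$ unless $\operatorname{ord}R_k\ge n$, which requires $2k\ge n+\nu$. So (2) gives

$$\varepsilon^{-n}(Q_h-P_h)g_x(x)=O(\varepsilon^\nu).$$

Since $\varepsilon^{-n}g_x$ is bounded by $C\varepsilon^{-n}$, formula (S5) shows that, for fixed $x$, the left side also equals

$$\sum_{k<J}\varepsilon^k\int g\,(\tilde p_k-p_k)\varphi\,du+O(\varepsilon^{J/2-n}).$$

As $J$ and $g$ are arbitrary, $\tilde p_k=p_k$ for $k<\nu$.

Let $\mathcal H(x)=\int(\sqrt{dP_h(x,\cdot)}-\sqrt{dQ_h(x,\cdot)})^2$. The squared Hellinger distance between finite measures is at most the total mass of their absolute difference. Taking $J=4\nu$ and using the triangle inequality, we get for $|x|\le\rho$

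$$\mathcal H(x)\le C\varepsilon^{2\nu}+C\int_{|u|\le\rho}\frac{(\tilde f_J-f_J)^2}{\varphi}\,du\le Ch^\nu(1+|x|)^C.$$

The final bound also holds for $|x|>\rho$ after increasing $C$, because $\mathcal H\le2$ and $\rho$ is a negative power of $h$.

*Step 3: the case $Nh^\nu\to0$.* Write $x_0,\dots,x_N$ for the sample. Let $\lambda_k$ be the density, at $x_k$, of the part of $Q_h(x_{k-1},\cdot)$ that is absolutely continuous with respect to $P_h(x_{k-1},\cdot)$. Put $\eta_k=\sqrt{\lambda_k}-1$.

Under $\mathbb P_N$, the conditional mean of $\eta_k$ is $-\mathcal H(x_{k-1})/2$, and its conditional second moment is at most $\mathcal H(x_{k-1})$. By (H2),

$$\sum_k\mathbb E\,\mathcal H(x_{k-1})\le CNh^\nu\to0.$$

Hence $\sum\eta_k$ and $\sum\eta_k^2$ tend to zero in probability, and $\prod\lambda_k\to1$ in probability. The total variation distance equals $\mathbb E(1-\prod\lambda_k)^+$, so it tends to zero.

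*Step 4: the case $Nh^\nu\to\infty$.* Choose $j$ with $2j-\operatorname{ord}R_j=\nu$, and put $n=\operatorname{ord}R_j$. There are a signed monomial $g$ of degree $n$, a ball and a number $\delta>0$ such that $R_jg_x(x)\ge2\delta$ on the ball. For $k<j$ we have $\operatorname{ord}R_k<n$. So, for small $h$ and $x$ in the ball,

$$h^{-n/2}(Q_h-P_h)g_x(x)\ge\delta h^{\nu/2}.$$

By (2), both $h^{-n}P_h(g_x^2)(x)$ and $h^{-n}Q_h(g_x^2)(x)$ are bounded there.

Take a nonzero smooth $\psi\ge0$ supported in the ball, and define

$$\Lambda=\sum_{k=1}^N\psi(x_{k-1}),\qquad\Xi=h^{-n/2}\sum_{k=1}^N\psi(x_{k-1})\big(g_{x_{k-1}}(x_k)-P_hg_{x_{k-1}}(x_{k-1})\big).$$

Under $\mathbb P_N$, the sum $\Xi$ is a centered martingale with variance $O(N)$. Under $\mathbb Q_N$, it is at least $\delta h^{\nu/2}\Lambda$ plus such a martingale.

By ellipticity, $\pi$ has full support and the ergodic theorem holds from every initial law. Together with $\mathbb E|X_t-X_s|\le C|t-s|^{1/2}$ for $|t-s|\le1$, this gives $\Lambda/N\to2c_0:=\pi(\psi)>0$ in $\mathbb P_N$-probability. By Chebyshev's inequality, the event

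$$\{\Lambda\ge c_0N,\ \ \Xi\le c_0\delta Nh^{\nu/2}/2\}$$

has probability tending to one under $\mathbb P_N$ and to zero under $\mathbb Q_N$. ∎

**Proof of Proposition 5.2.** The first nonzero term of (12) bounds $\nu$ from above, and (11) bounds it from below. By Lemma 4.3, $\nu=2$ if $\gamma\ne0$. This covers LT.

Let $\gamma=0$. If $\mathbf F$ is not of Lorenz type, then $\nu=3$ for $\alpha\ne0$ and $\nu=4$ for $\alpha=0$. If it is of Lorenz type and $\beta\ne0$, then $\nu=4$. For S we have $(\gamma,\alpha,\beta)=(0,-1/6,-1/12)$, and for the scheme in part (2) we have $\gamma=\alpha=0$. This proves (1) and (2).

For quadratic $\mathbf F$, the operator $T_{S,S}$ has constant coefficients, so

$$h\,e^{h\operatorname{ad}\Delta_S}V=hV+h^2M_S+\tfrac12h^3T_{S,S}.$$

The three operators on the right have orders at most one, two and three. A bracket of $n$ such terms carrying the power $h^k$ has order at most $k-n+1$, and hence valuation at least $k+n-1$.

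Apply this to (9) with $A=0$ and to (10). For a scheme of order $q$, only powers $k\ge q+1$ remain in $\tilde\Omega-\Omega$. In part (3) the term $T$ is absent, so $n\ge k/2$. This gives valuation at least seven for $q=4$ and at least ten for $q=6$. In part (4) we have $k\ge5$ and $n\ge k/3$, which gives valuation at least six. Inequality (11) completes the proof. ∎
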